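# A Short Proof of the Central Limit Theorem for Generalized Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Athey, Tibshirani and Wager (2019) showed that forest-weighted solutions of local moment equations are asymptotically Gaussian. We give a short, self-contained proof. An honest forest acts on noise like a single deterministic kernel, and the score is monotone, so second moment bounds at finitely many parameter values suffice. The proof needs no chaining, no preliminary consistency theorem and no earlier result on forests. It removes one of the original assumptions and identifies the asymptotic variance. We recover the original range of subsample sizes at almost every test point, including every continuity point of the feature density. At the remaining points we prove the theorem for a narrower range, and show by example that the original range can fail.

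## 1. Introduction

A random forest (Breiman, 2001) can be read as a rule for weighting the training examples near a test point $x$. Athey, Tibshirani and Wager (2019), henceforth ATW, use these weights to estimate a parameter $\theta(x)$ defined, together with a nuisance parameter $\nu(x)$, by

$$\mathbb E\big[\psi_{\theta(x),\nu(x)}(O_i)\mid X_i=x\big]=0. \tag{1}$$

Their main result, Theorem 5 of that paper, says that the estimate is asymptotically Gaussian and centered at $\theta(x)$. When trees are grown on $s$ out of $n$ examples, its variance is $s/n$ up to logarithmic factors.

There are two difficulties. First, $\psi$ may be discontinuous in the parameter. ATW handle this with bracketing entropy and a chaining inequality for $U$-processes, which they use to prove consistency, then a rate, and then a linear approximation. Second, the weights depend on the data. For this they invoke the central limit theorem of Wager and Athey (2018). That theorem rests on a leaf diameter bound and on an analysis of the Hájek projection of a tree through potential nearest neighbors.

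We replace both parts by three observations.

1. *One event controls the trees.* With high probability, every box contains about its expected number of points. On this event leaves have small volume and small expected diameter. The diameter bounds the bias, and the volume bounds the variance from below by Cauchy–Schwarz.
2. *One kernel describes the noise.* If an outcome is centered given $X$, honesty lets us compute its Hájek projection exactly. The projection is a kernel average, with the same kernel for every outcome. All errors can then be measured on one scale, and the linear approximation needs no rate.
3. *Monotonicity replaces uniformity.* If monotone maps converge pointwise to a strictly monotone affine map, their approximate roots converge too. This gives consistency, the rate and the linear approximation in one step.

The outside tools in the proof are Bernstein's inequality for a binomial variable, the Hoeffding decomposition and Lindeberg's theorem.

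The statement printed in ATW needs two qualifications. It omits moment conditions that its proof uses, and we state a weaker version of them as Assumption 6. Also, for a discontinuous feature density, its threshold for $s$ can fail on a null set of test points (Section 4). We prove the theorem with the original threshold off that null set, and with a density-dependent threshold on it.

### 1.1. Related Work

The analysis of subsampled forests as $U$-statistics is due to Mentch and Hooker (2016) and Wager and Athey (2018), building on Hoeffding (1948) and Efron and Stein (1981). Our bound on the projection remainder is the standard one from this literature; Peng, Coleman and Mentch (2022) and Ritzwoller and Syrgkanis (2024) give refinements. The idea that balanced random splits shrink leaves comes from Meinshausen (2006) and Wager and Athey (2018). Wager and Walther (2015) use concentration over boxes to study trees, and Scornet (2016) relates forests to kernels.

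The closest general treatment is that of Khosravi, Lewis and Syrgkanis (2019). Their incrementality parameter is, up to normalization, the second moment of our kernel, and they bound it below by applying the Paley–Zygmund inequality with a ball around $x$. Our lower bound follows the same idea. Since leaves can be long and thin, we replace the ball by the hyperbolic region that underlies the potential nearest neighbors of Lin and Jeon (2006). Their normality theorem assumes bounded scores and a bracketing condition, neither of which we need.

Using convexity to avoid empirical process theory is classical; see Pollard (1991), Niemiro (1992), Hjort and Pollard (1993) and, for $U$-statistics, Bose (1998). Lemma 4 below is a variant of these arguments for approximate roots, proved with test points in the manner of Minty (1962). Convexity arguments have been applied to forests by Qiu, Yu and Zhu (2024) for Fréchet means and by Nakamura and Shiraishi (2025) for quantiles. Our contribution is to combine these ideas into a short proof of the general theorem, with all the estimates on trees included.

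## 2. Forest-Based Estimation

We observe independent copies $Z_i=(X_i,O_i)$, $i=1,\dots,n$, of $Z=(X,O)$. The law $\mu$ of $X$ has a density $f$ on $[0,1]^p$ with $0<f_-\le f\le f_+<\infty$. Write $\vartheta=(\theta,\nu)\in\mathcal B\subset\mathbb R^k$, let $\xi$ be the vector with $\theta=\xi^\top\vartheta$, and put

$$M_\vartheta(y)=\mathbb E[\psi_\vartheta(O)\mid X=y].$$

The test point $x$ is fixed. The true value $\vartheta_0=(\theta(x),\nu(x))$ is an interior point of $\mathcal B$ with $M_{\vartheta_0}(x)=0$.

A tree receives a subsample $S\subset\{1,\dots,n\}$ of size $s$ and divides it at random into a splitting half and an estimation half. It then partitions $[0,1]^p$ by recursive axis-aligned cuts. Let $L$ be the leaf containing $x$. The tree spreads unit weight evenly over the points of the estimation half that lie in $L$.

Let $a_i(S)$ be the weight of example $i$, averaged over the halving and all other randomization in the tree. The forest weights and the forest score are

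$$\alpha_i=\binom ns^{-1}\sum_{|S|=s}a_i(S),\qquad \Psi(\vartheta)=\sum_{i=1}^n\alpha_i\,\psi_\vartheta(O_i).$$

The $\alpha_i$ sum to one. They lie in $[0,s/n]$, because each example belongs to a fraction $s/n$ of the subsamples. The estimator $\hat\vartheta=(\hat\theta(x),\hat\nu(x))$ is a measurable minimizer of $\|\Psi\|$ over $\mathcal B$. As in the proofs of ATW, we average over all subsamples; finite forests are treated at the end of Appendix A.

## 3. Asymptotic Analysis

Constants $c,C$ do not depend on $n$ and may change between appearances. A *box* is a product of intervals in $[0,1]^p$, and $|R|$ denotes volume. Proofs are collected in the appendices.

Our first five assumptions are Assumptions 1, 2, 3, 5 and 6 of ATW. Their Assumption 4, which serves to bound bracketing entropy, is not needed.

**Assumption 1** (Lipschitz signal). For each $\vartheta$, the map $y\mapsto M_\vartheta(y)$ is Lipschitz.

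**Assumption 2** (Smoothness). The map $\vartheta\mapsto M_\vartheta(y)$ is twice continuously differentiable, with second derivatives bounded uniformly in $(\vartheta,y)$. Writing $V(y)$ for its Jacobian at $\vartheta_0$, the matrix $V=V(x)$ is invertible.

**Assumption 3** (Variogram). For all $\vartheta,\vartheta'$ and $y$,
$$\big\|\operatorname{Var}[\psi_\vartheta(O)-\psi_{\vartheta'}(O)\mid X=y]\big\|_F\le C\|\vartheta-\vartheta'\|.$$

**Assumption 4** (Approximate root). $\|\Psi(\hat\vartheta)\|\le C\max_i\alpha_i$.

**Assumption 5** (Convexity). As functions of $\vartheta$, $-\psi_\vartheta(O)$ is a subgradient of a convex function and $-M_\vartheta(y)$ is the gradient of a strongly convex function.

Next, define

$$e=\psi_{\vartheta_0}(O)-M_{\vartheta_0}(X),\qquad \varepsilon=-\xi^\top V^{-1}e,\qquad v(y)=\mathbb E[\varepsilon^2\mid X=y],$$

and write $e_i,\varepsilon_i$ for the values at $Z_i$. In the notation of ATW, $v(x)=\operatorname{Var}[\rho_i^*(x)\mid X_i=x]$.

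**Assumption 6** (Moments). The function $\mathbb E[\|e\|^2\mid X=y]$ is bounded, $v$ is continuous at $x$, and $\sup_y\mathbb E[\varepsilon^2\mathbf 1\{|\varepsilon|>t\}\mid X=y]\to0$ as $t\to\infty$.

ATW use the first of these conditions in their Lemma 7. The other two follow from the hypotheses of Theorem 1 of Wager and Athey (2018), which ATW apply to $\rho_i^*(x)$. That theorem requires Lipschitz first and second conditional moments and a bounded conditional moment of order $2+\delta$.

**Specification 1.** There are constants $\omega\in(0,1/2]$, $\pi>0$ and $\ell<\infty$ such that the trees are:

- *Symmetric.* The output does not depend on how the examples are indexed.
- *Honest.* The cuts do not use the $O_i$ of the estimation half.
- *Regular.* Each child receives at least a fraction $\omega$ of its parent's points, each leaf has at most $\ell$ points, and $L$ contains a point of the estimation half.
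- *Randomized.* Given the data, the halving and the earlier cuts, each cut is along any given coordinate with probability at least $\pi$.

This is the specification of ATW, with the regularity they adopt from Wager and Athey (2018) written out. For $\omega$ and $\ell$, points may be counted in either half or in the whole subsample, provided one choice is used throughout.

**Example 1** (Quantile regression). For $\psi_\theta(Y)=q-\mathbf 1\{Y\le\theta\}$, the score is bounded and $v(y)$ is a polynomial in $M_{\theta(x)}(y)$. Assumption 6 therefore follows from Assumption 1.

**Example 2** (Least squares). For $\psi_\theta(Y)=Y-\theta$, Assumptions 1–5 constrain only the conditional mean. They allow $Y=0$ whenever $X\ne x$, with $v(x)=1$. Then $\hat\theta(x)=0$ almost surely, so some form of Assumption 6 is necessary.

### 3.1. The Kernel of an Honest Forest

Call $x$ *ordinary* if $\mu(R)/|R|$ converges as $\operatorname{diam}R\to0$ over boxes $R\ni x$ of positive volume. Every continuity point of $f$ is ordinary. So is almost every point, whatever $f$ is: the averages of a bounded measurable function over shrinking boxes converge to it almost everywhere (Jessen, Marcinkiewicz and Zygmund, 1935).

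Set $\kappa=1$ if $x$ is ordinary and $\kappa=f_-/f_+$ otherwise. We consider subsample sizes

$$s\asymp n^\beta,\qquad \frac1{1+\kappa\gamma}<\beta<1,\qquad\text{where }\ \gamma=\pi\,\frac{\log(1/(1-\omega))}{\log(1/\omega)}. \tag{2}$$

For $\kappa=1$, the lower endpoint is exactly the threshold $\beta_{\min}$ of ATW.

**Lemma 1.** *Under Specification 1, as $s\to\infty$,*

$$\mathbb P\big[\,|L|\le C\log(s)/s\,\big]\to1,\qquad \mathbb E[\operatorname{diam}L]=O(s^{-\kappa\gamma/2}).$$

Define the kernel of the forest, its noise scale and its mean radius by

$$K(y)=s\,\mathbb E\big[a_1(\{1,\dots,s\})\mid X_1=y\big],\qquad \tau^2=\frac{\mathbb E[K(X)^2]}{n},\qquad b=\mathbb E\big[K(X)\|X-x\|\big].$$

Clearly $0\le K\le s$. By symmetry, for bounded $g$ and any $S$,

$$\mathbb E\sum_i\alpha_i\,g(X_i)=\mathbb E\sum_{i\in S}a_i(S)\,g(X_i)=\mathbb E[K(X)g(X)]. \tag{3}$$

In particular, $\mathbb E[K(X)]=1$ and $b\le\mathbb E[\operatorname{diam}L]$.

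**Lemma 2.** *Under Specification 1, the following hold for large $s$.*

*(a) $c\,s/(n\log^p s)\le\tau^2\le s/n$.*

*(b) If a vector-valued function $h$ satisfies $\mathbb E[h(Z)\mid X]=0$ and $\mathbb E[\|h(Z)\|^2\mid X]\le H^2$, then*

$$\Big\|\sum_i\alpha_ih(Z_i)-\frac1n\sum_iK(X_i)h(Z_i)\Big\|_{L^2}\le H\frac sn,\qquad \Big\|\sum_i\alpha_ih(Z_i)\Big\|_{L^2}\le H\Big(\tau+\frac sn\Big).$$

Under (2), both $s^{-\kappa\gamma/2}$ and $s/n$ are smaller than $\sqrt{s/n}$ by a power of $n$. Lemmas 1 and 2(a) therefore give

$$\tau\to0,\qquad b=o(\tau),\qquad s/n=o(\tau). \tag{4}$$

The proof of Gaussianity uses the geometry of the trees only through (4).

### 3.2. The Central Limit Theorem

We first expand the score at a single parameter value. Put

$$W_n=\frac1{n\tau}\sum_iK(X_i)\,e_i.$$

**Lemma 3.** *Under Assumptions 1–3 and 6, Specification 1 and (2), for each fixed $u\in\mathbb R^k$,*

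$$\tau^{-1}\Psi(\vartheta_0+\tau u)=W_n+Vu+o_P(1).$$

For monotone maps, such a pointwise expansion already locates the root.

**Lemma 4.** *Let $G_n:\mathcal U_n\to\mathbb R^k$ be random maps, where each point of $\mathbb R^k$ lies in the nonrandom set $\mathcal U_n$ for large $n$. Suppose that*

1. *$\langle G_n(u)-G_n(u'),u-u'\rangle\le0$ for all $u,u'\in\mathcal U_n$;*
2. *$G_n(u)=V(u-u_n^*)+o_P(1)$ for each fixed $u$, where $u_n^*=O_P(1)$;*
3. *$\langle Vw,w\rangle\le-\lambda\|w\|^2$ for some $\lambda>0$ and all $w$.*

*If $\hat u_n\in\mathcal U_n$ satisfies $G_n(\hat u_n)=o_P(1)$, then $\hat u_n-u_n^*=o_P(1)$.*

Together, these lemmas reduce the estimator to a sum of independent variables, and the main result follows.

**Theorem 5.** *Suppose that Assumptions 1–6 and Specification 1 hold, that $s$ satisfies (2), and that $v(x)>0$. Then, with $\sigma_n^2(x)=v(x)\,\mathbb E[K(X)^2]/n$,*

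$$\frac{\hat\theta(x)-\theta(x)}{\sigma_n(x)}\Rightarrow\mathcal N(0,1),\qquad\text{and}\qquad \frac{c}{\log^p(n/s)}\,\frac sn\le\sigma_n^2(x)\le C\,\frac sn\quad\text{for large }n.$$

## 4. Exceptional Test Points

ATW state their theorem with $\kappa=1$ at every point. However, a balanced cut removes a fixed share of the *mass* of a cell, and a rough density can place that mass in a thin slice at every scale. The next result shows that no threshold below 1 depending only on $\pi$ and $\omega$ works for all densities and all points.

**Proposition 6.** *Let $p=2$, $x=(0,0)$, $\pi=1/2$, $\omega=1/5$ and $s\asymp n^\beta$ for any $\beta\in(0,1)$. There exist a density bounded away from $0$ and $\infty$, a least squares problem satisfying Assumptions 1–6 with $v\equiv1$, and a forest satisfying Specification 1, such that*

$$\mathbb P[\hat\theta(x)>\theta(x)]\to1.$$

No rescaling of $\hat\theta(x)-\theta(x)$ can then be asymptotically standard Gaussian. The example also satisfies Assumption 4 of ATW, since its score is Lipschitz. Its splitting rule is artificial, but neither their proof nor ours uses anything about the rule beyond Specification 1.

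## 5. Discussion

The proof separates the roles of the hypotheses. Honesty and symmetry produce the kernel, regularity and randomization produce (4), and convexity passes from the score to its root. Any other honest, symmetric subsampled weights satisfying (4) obey the same central limit theorem. In particular, a sharper bound on $b$ for a given splitting rule immediately widens the range (2).

We do not recover the explicit remainder rate in Lemma 4 of ATW, which the central limit theorem does not require. Nor do we treat their separate result on variance estimation.

## Appendix A: Proof of Main Results

### Proof of Lemma 1

Let $m\asymp s$ be the number of points counted in Specification 1, and let $N(R)$ be the number of them in a box $R$. We claim that, on an event $\mathcal E$ of probability $1-O(1/m)$,

$$|N(R)-m\mu(R)|\le C\Big(\sqrt{m\mu(R)\log m}+\log m\Big)\quad\text{for all boxes }R. \tag{5}$$

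Bernstein's inequality states that $\mathbb P[|N-\mathbb EN|>\sqrt{2t\,\mathbb EN}+t]\le2\exp(-t)$ for binomial $N$. Take $t=(2p+1)\log m$ and apply a union bound to the at most $(m+1)^{2p}$ boxes with corners on the grid of mesh $1/m$. Almost surely no point lies on a grid hyperplane. Up to these hyperplanes, every box lies between two grid boxes, the inner one possibly empty, whose masses differ by at most $2pf_+/m$. This proves (5).

*Volume.* On $\mathcal E$, (5) implies $m\mu(R)\le2N(R)+C\log m$. Since $N(L)\le\ell$ and $f\ge f_-$, we get $|L|\le C\log(s)/s$.

*Diameter.* Condition on data and a halving in $\mathcal E$. Let $R_0\supset R_1\supset\cdots$ be the successive cells containing $x$, and put $D=\lfloor0.9\log m/\log(1/\omega)\rfloor$. Regularity gives $N(R_t)\ge\omega^tm\ge m^{0.1}$ for $t\le D$. For large $m$ none of these cells is a leaf, and (5) gives $m\mu(R_t)=(1+o(1))N(R_t)$ uniformly. Hence

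$$\mu(R_{t+1})\le(1-0.95\,\omega)\,\mu(R_t),\qquad t<D. \tag{6}$$

A cut multiplies one side length by $|R_{t+1}|/|R_t|$. By (6), the discarded piece has at least a fraction $0.95\,\omega$ of the mass, so this factor is at most $1-0.95\,\omega f_-/f_+$. Thus the diameter falls below any fixed level once every coordinate has been cut a fixed number of times. If $x$ is ordinary and the diameter is small enough, then $R_t$ and $R_{t+1}$ have nearly the same average density, and (6) bounds the factor by $1-0.9\,\omega$. So, whether or not $x$ is ordinary, there is a constant $J$ such that the factor is at most $1-0.9\,\kappa\omega$ once every coordinate has been cut $J$ times.

Let $n_j(t)$ be the number of cuts along coordinate $j$ among the first $t$. Randomization gives $\mathbb E[2^{-n_j(t)}]\le(1-\pi/2)^t$. By Markov's inequality,

$$\mathbb P\big[\min_jn_j(t)<J\big]\le p\,2^J(1-\pi/2)^t.$$

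The sum $d_t\le p$ of the side lengths of $R_t$ therefore satisfies

$$\mathbb E[d_{t+1}]\le(1-0.9\,\kappa\pi\omega)\,\mathbb E[d_t]+p^22^J(1-\pi/2)^t,\qquad t<D.$$

Since $0.9\,\kappa\omega<1/2$, iterating gives

$$\mathbb E[d_D]=O\big((1-0.9\,\kappa\pi\omega)^D\big)=O\big(m^{-0.81\,\kappa\pi\omega/\log(1/\omega)}\big)=O(s^{-\kappa\gamma/2}).$$

The last step uses $\log(1/(1-\omega))\le2\omega\log2<1.62\,\omega$ for $\omega\le1/2$. Finally, $\operatorname{diam}L\le d_D$ on $\mathcal E$. The complement of $\mathcal E$ contributes $O(1/s)$, which is negligible because $\gamma\le1$. ∎

### Proof of Lemma 2

(a) The upper bound follows from $0\le K\le s$ and $\mathbb E[K(X)]=1$. For the lower bound, take $t=C\log(s)/s$ as in Lemma 1 and let

$$\Gamma=\Big\{y\in[0,1]^p:\ \prod_{j}|y_j-x_j|\le t\Big\}.$$

A box that contains $x$ and has volume at most $t$ lies in $\Gamma$. So (3) and Lemma 1 give $\mathbb E[K(X)\mathbf 1_\Gamma(X)]\ge1/2$ for large $s$. By Cauchy–Schwarz, $\mathbb E[K(X)^2]\ge1/(4\mu(\Gamma))$. It remains to note that, for independent standard uniforms $U_j$,

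$$\mu(\Gamma)\le2^pf_+\,\mathbb P[U_1\cdots U_p\le t]=2^pf_+\,t\sum_{j=0}^{p-1}\frac{\log^j(1/t)}{j!}=O\Big(\frac{\log^ps}{s}\Big).$$

(b) Let $T(S)=\sum_{i\in S}a_i(S)h(Z_i)$. The weight $a_i(S)$ does not depend on $O_i$: an example in the splitting half gets weight zero, and the cuts ignore $O_i$ for an example in the estimation half. Integrating out $O_j$ in the $j$-th term therefore gives, for $i\in S$,

$$\mathbb E[T(S)]=0,\qquad \mathbb E[T(S)\mid Z_i]=\frac{K(X_i)h(Z_i)}{s}.$$

By Jensen's inequality and the same integration,

$$\mathbb E\|T(S)\|^2\le\mathbb E\sum_{j\in S}a_j(S)\|h(Z_j)\|^2\le H^2.$$

The Hoeffding decomposition writes $T(S)=\sum_{\emptyset\ne A\subset S}T_A$. Here the $T_A$, $A\subset\{1,\dots,n\}$, are mutually orthogonal, do not depend on $S$, and satisfy $T_{\{i\}}=\mathbb E[T(S)\mid Z_i]$. Averaging over $S$ gives

$$\sum_i\alpha_ih(Z_i)=\sum_Aq_AT_A,$$

where $q_A\le(s/n)^{|A|}$ is the fraction of subsamples containing $A$. Singletons have $q_A=s/n$ and contribute $n^{-1}\sum_iK(X_i)h(Z_i)$, whose $L^2$ norm is at most $H\tau$. The remaining terms have total second moment

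$$\sum_{|A|\ge2}q_A^2\,\mathbb E\|T_A\|^2\le\frac{s^2}{n^2}\sum_Aq_A\,\mathbb E\|T_A\|^2=\frac{s^2}{n^2}\,\mathbb E\|T(S)\|^2\le\frac{s^2}{n^2}H^2.\qquad∎$$

### Proof of Lemma 3

Let $\vartheta=\vartheta_0+\tau u$ and $h(Z)=\psi_\vartheta(O)-M_\vartheta(X)-e$. Taylor's theorem and Assumption 2 give

$$\Psi(\vartheta)=\sum_i\alpha_ie_i+\sum_i\alpha_ih(Z_i)+\sum_i\alpha_iM_{\vartheta_0}(X_i)+\tau\sum_i\alpha_iV(X_i)u+O(\tau^2).$$

We treat the four sums in order.

- The first equals $\tau W_n+O_P(s/n)$, by Lemma 2(b) and Assumption 6.
- The second is $O_P(\tau^{3/2})$, because Assumption 3 lets us take $H^2=O(\tau)$ in Lemma 2(b).
- The third is $O_P(b)$, by (3), Assumption 1 and $M_{\vartheta_0}(x)=0$.
- For the fourth, Assumptions 1 and 2 show that $V(y)u$ is the uniform limit, as $t\to0$, of the continuous functions $(M_{\vartheta_0+tu}(y)-M_{\vartheta_0}(y))/t$. It is therefore continuous and bounded in $y$. Since $b\to0$, (3) gives $\sum_i\alpha_iV(X_i)u\to Vu$ in $L^1$.

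Dividing by $\tau$ and using (4) completes the proof. ∎

### Proof of Lemma 4

Fix $r,\Lambda>0$, and choose $\delta\in(0,1)$ with $3\delta\|V\|\le\lambda/2$. Let $F$ be a finite $\delta r$-net of the ball of radius $\Lambda+r$ about the origin. Because $F$ is finite,

$$\Delta_n:=\|G_n(\hat u_n)\|+\max_{u\in F}\|G_n(u)-V(u-u_n^*)\|=o_P(1).$$

Suppose that $\|u_n^*\|\le\Lambda$ and $\hat u_n=u_n^*+dw$, with $\|w\|=1$ and $d\ge2r$. Pick $u\in F$ within $\delta r$ of $u_n^*+rw$. Then

$$u-u_n^*=rw_1,\qquad \hat u_n-u=(d-r)w_2,$$

where $w_1$ and $w_2$ are both within $\delta$ of $w$. In particular, $\|w_2\|\le2$ and $\langle Vw_1,w_2\rangle\le-\lambda+3\delta\|V\|\le-\lambda/2$. Monotonicity now gives

$$0\le\langle G_n(u)-G_n(\hat u_n),w_2\rangle\le r\langle Vw_1,w_2\rangle+2\Delta_n\le-\frac{r\lambda}{2}+2\Delta_n.$$

Hence

$$\mathbb P\big[\|\hat u_n-u_n^*\|\ge2r\big]\le\mathbb P\big[\|u_n^*\|>\Lambda\big]+\mathbb P\big[\Delta_n\ge r\lambda/4\big].$$

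Let $n\to\infty$ and then $\Lambda\to\infty$. ∎

### Proof of Theorem 5

We apply Lemma 4 on $\mathcal U_n=(\mathcal B-\vartheta_0)/\tau$ with

$$G_n(u)=\tau^{-1}\Psi(\vartheta_0+\tau u),\qquad u_n^*=-V^{-1}W_n,\qquad \hat u_n=(\hat\vartheta-\vartheta_0)/\tau.$$

Conditions 1 and 3 follow from Assumption 5, since subgradients of convex functions are monotone and $\alpha_i\ge0$. Condition 2 follows from Lemma 3, since $\mathbb E\|W_n\|^2\le\sup_y\mathbb E[\|e\|^2\mid X=y]<\infty$. Assumption 4 and (4) give $\|G_n(\hat u_n)\|\le Cs/(n\tau)\to0$. We conclude that

$$\frac{\hat\theta(x)-\theta(x)}{\tau}=\sum_{i=1}^n\frac{K(X_i)\,\varepsilon_i}{n\tau}+o_P(1). \tag{7}$$

The summands are independent and centered. Their total variance is $\int v\,dQ_n$, where $Q_n$ is the probability measure $K^2\,d\mu/(n\tau^2)$. Since $K\le s$, (4) gives

$$\int\|y-x\|\,dQ_n(y)\le\frac{s/n}{\tau}\cdot\frac b\tau\to0.$$

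As $v$ is bounded and continuous at $x$, the variance tends to $v(x)$. Using $K\le s$ again, the Lindeberg sum at any level $\delta>0$ is at most

$$\sup_y\mathbb E\big[\varepsilon^2\,\mathbf 1\{|\varepsilon|>\delta n\tau/s\}\mid X=y\big],$$

which tends to zero by (4) and Assumption 6. By Lindeberg's theorem, (7) converges in law to $\mathcal N(0,v(x))$. The bounds on $\sigma_n^2(x)=v(x)\tau^2$ follow from Lemma 2(a) and $\log s\asymp\log(n/s)$. ∎

**Remark** (Finite forests). Let $\alpha_i^B$ be the weights of a forest of $B$ trees drawn independently given the data. Their conditional means are the $\alpha_i$, so (3) is unchanged. The bounds in Lemma 2(b) increase by at most $H/\sqrt B$. Also $\mathbb E\sum_i(\alpha_i^B-\alpha_i)^2\le1/B$, so $\max_i\alpha_i^B\le s/n+O_P(B^{-1/2})$. The same proof therefore applies whenever $B\tau^2\to\infty$, for instance when $B\ge n$.

## Appendix B: Proof of Proposition 6

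This appendix is not used in the proof of Theorem 5. Choose $\eta\in(0,1/8)$ with $8\eta\beta<1-\beta$, and an integer $r$ with $1-2^{1-r}\ge2^{-\eta}$.

*The density.* Put $u_t=2^{-\eta t}$, $w_t=2^{-(1-\eta)t}$ and $P_{ij}=[0,u_i]\times[0,w_j]$. Let $\mu_0$ be uniform on the staircase

$$\bigcup_{t\ge0}(u_{t+1},u_t]\times(w_{t+1},w_t].$$

The $t$-th step has area proportional to $2^{-t}$, so $\mu_0(P_{ij})=2^{-\max(i,j)}$. Also $|P_{ij}|\le2^{-\min(i,j)}$. Let $\mu=(1-\delta)\mu_0+\delta\,\mathrm{Leb}$ with $\delta=4^{-r}/10$. Its density is bounded away from $0$ and $\infty$, and

$$0.9\le2^{\max(i,j)}\mu(P_{ij})\le1.1\qquad\text{whenever }|i-j|\le2r. \tag{8}$$

*The trees.* Count points in the estimation half, of size $m$. Cut every cell holding at least two points, along a coordinate chosen by a fair coin. Place the $t$-th cut on the path to $x$ at $u_t$ or $w_t$, according to the coordinate, provided this leaves at least a fifth of the points on each side. In all other cases cut at the sample median. Specification 1 holds with $\ell=1$.

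*The leaf.* Let $D=\lfloor(1-\eta)\log_2m\rfloor$. Draw the coins for the path to $x$ in advance and group them in blocks of $r$. Let $\mathcal F$ be the event that none of the first $D$ blocks is constant. It is independent of the data and the halving, and

$$\mathbb P[\mathcal F]=(1-2^{1-r})^D\ge m^{-\eta}.$$

On $\mathcal F$, every run among the first $D$ tosses is shorter than $2r$.

Let $\mathcal E$ be the event (5). On $\mathcal E\cap\mathcal F$, for large $m$, the first $D$ proposed cuts are all accepted. To see this, suppose the first $t-1$ were accepted. The $t$-th proposal gives the cell $P_{ij}$, where $i$ and $j$ are the most recent times at which each coordinate was drawn, or $0$ if it never was. Thus $\max(i,j)=t$ and $|i-j|\le2r$. By (8), this cell keeps between $0.40$ and $0.62$ of its parent's mass, and its expected count is at least $0.9\,m^\eta$. By (5), the cut is accepted.

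On this event, $L$ has height at most $w_{D-2r}=O(m^{-(1-\eta)^2})$, which is below $m^{2\eta-1}$ for large $m$. The box $[0,m^{-3\eta}]\times[0,m^{2\eta-1}]$ holds no counted point with probability $1-O(m^{-\eta})$. The intersection of this last event with $\mathcal E$ is independent of $\mathcal F$. So, with probability at least $m^{-\eta}/2$, the estimation point in $L$ has first coordinate at least $m^{-3\eta}$.

*The outcome.* Let $Y$ be the first coordinate of $X$ plus an independent random sign. Take $\psi_\theta(Y)=Y-\theta$ and $\mathcal B=[-3,3]$. Assumptions 1–6 hold, with $v\equiv1$, $\theta(x)=0$ and $\hat\theta(x)=\sum_i\alpha_iY_i$. The previous paragraph gives

$$\mathbb E[\hat\theta(x)]\ge m^{-4\eta}/2.$$

Each tree's prediction is bounded by 2 in absolute value, so the Hoeffding decomposition, with $q_A\le s/n$, gives $\operatorname{Var}[\hat\theta(x)]\le4s/n$. By the choice of $\eta$, this is $o(m^{-8\eta})$. Chebyshev's inequality now yields $\mathbb P[\hat\theta(x)>0]\to1$. ∎
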